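# Semidefinite Lifts and Universality of Arborescence Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Several consistent methods for tree structured prediction optimize over the convex hull of all trees, and therefore need a workable description of that polytope. The classical linear formulations have size $\Theta(n^3)$, which was recently shown to be nearly optimal. For directed trees with even one higher-order feature, no complete description has been available. We show that the spanning tree polytope of the complete graph has semidefinite extension complexity between $\binom n2$ and $2\binom n2$, and that the answer is also $\Theta(n^2)$ for arborescences and dependency trees. Semidefinite descriptions of trees are thus smaller than linear ones by a factor $n^{1-o(1)}$. We then prove a dichotomy for arborescences with one monomial. If all arcs of the monomial leave the root, we give a complete linear description. Otherwise the polytope is universal: every polytope with an extended formulation of encoding length $L$ is an affine section of it, using $\mathcal O(L)$ further nodes. Its facets then need exponentially large coefficients, and exact projection onto it is as hard as linear programming.

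## 1 Introduction

A distribution over dependency trees enters a decomposable loss only through its marginals, which range over the arborescence polytope. This polytope is the feasible set in projection-based structured prediction [Blondel, 2019]. It is also the strategy set of both players in the distributionally robust parser of Li et al. [2022]. It has exponentially many facets, so convex solvers access it through an oracle or through a lift, that is, a simpler set that projects onto it.

Li et al. [2022] meet two obstacles. The first is size. Their projection oracle uses the formulation of Martin [1991], which keeps one copy of the graph for every node and has $\Theta(n^3)$ inequalities in dimension $\Theta(n^2)$. Whether linear programs can do better was a long-standing question, and Pelleriti and Pokutta [2026] have shown that they can save at most a polylogarithmic factor. The second obstacle is higher-order structure. Undirected trees with one monomial have a short list of inequality classes. Citing Friesen [2019], Li et al. [2022] record the directed case as open, and they fall back on a local relaxation.

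We determine the nature of both obstacles. The cubic size is a limitation of linear constraints. Each of Martin's copies can be expressed by a matrix inequality, and all of these matrices contain the same large block, which needs to be written only once. The higher-order obstacle is intrinsic. A single sibling or grandparent feature separates a distribution over trees into two populations, whose competition for arcs can simulate any linear program.

**Contributions.** (1) We determine the semidefinite extension complexity of the spanning tree and arborescence polytopes of complete graphs up to a factor $2+o(1)$, by an explicit lift. (2) We deduce a gap of $n^{1-o(1)}$ between their linear and semidefinite lifts. (3) We describe the arborescence polytope with one monomial completely when the monomial consists of root arcs. (4) We prove that it is universal for every other monomial.

**Paper structure.** Section 2 fixes notation and reviews earlier work. Section 3 gives the lift, and Section 4 gives the dichotomy. Section 5 treats variants, and Section 6 discusses limitations.

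## 2 Background and Related Works

### 2.1 Tree Polytopes

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed multi-graph on $\mathcal V=\{r\}\cup[n]$, $n\ge3$, with no loops and no arcs entering the root $r$. We call the elements of $[n]$ words. Write $\delta^-(S)$ for the arcs entering $S$, and $\boldsymbol x(F):=\sum_{a\in F}x_a$. The *complete* graph has one arc $(i,j)$ for each word $j$ and each node $i\ne j$, so it has $n^2$ arcs.

Let $\bar{\mathcal E}$ be the set of unordered pairs of words joined by an arc, and let $\bar{\mathcal E}[S]$ be the pairs inside $S$. For $e\in\bar{\mathcal E}$, let $\bar x_e$ be the total weight of the arcs between the two ends of $e$. The convex hull $\mathcal A_{\rm arb}$ of the $r$-arborescences is given by [Edmonds, 1967]

$$
\boldsymbol x\ge\boldsymbol 0,\qquad \boldsymbol x(\delta^-(j))=1\quad\forall j\in[n],\qquad \bar{\boldsymbol x}(\bar{\mathcal E}[S])\le|S|-1\quad\forall\,\emptyset\ne S\subseteq[n].\tag{1}
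$$

Under the degree equations, $\boldsymbol x(\delta^-(S))=|S|-\bar{\boldsymbol x}(\bar{\mathcal E}[S])$.

The spanning tree polytope $\mathcal A_{\rm und}$ of the undirected complete graph on $[n]$ has dimension $\binom n2-1$. It consists of the vectors $\boldsymbol u\ge\boldsymbol0$ with $\boldsymbol u(\bar{\mathcal E}[S])\le|S|-1$ for all nonempty $S$, with equality for $S=[n]$ [Edmonds, 1971].

### 2.2 Linear Lifts

The extension complexity $\mathrm{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Wong [1980] and Martin [1991] give $\mathrm{xc}(\mathcal A_{\rm und})=\mathcal O(n^3)$. Goemans highlighted the question of whether this is optimal; see Khoshkhah and Theis [2017]. Pokutta [2026] proves a cubic lower bound for symmetric lifts. The preprint of Pelleriti and Pokutta [2026] proves

$$
\mathrm{xc}(\mathcal A_{\rm und})=\Omega(n^3/\log^7n).\tag{2}
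$$

We use Eq. (2) only to compare our lifts with linear ones.

### 2.3 Semidefinite Lifts

A semidefinite lift of size $N$ expresses $P$ as a linear image of an affine section of the cone of $N\times N$ positive semidefinite matrices [Gouveia et al., 2013a]. The least such $N$ is $\mathrm{xc}_{\rm psd}(P)$. A scalar inequality is a diagonal block of size one, so $\mathrm{xc}_{\rm psd}\le\mathrm{xc}$. Every polytope of positive dimension satisfies [Gouveia et al., 2013b]

$$
\mathrm{xc}_{\rm psd}(P)\ge\dim P+1.\tag{3}
$$

Fawzi et al. [2015] use chordal matrix completion [Grone et al., 1984] to separate $\mathrm{xc}_{\rm psd}$ from $\mathrm{xc}$ on trigonometric cyclic polytopes. Our construction uses an elementary case of the same completion theorem.

### 2.4 Higher-order Polytopes

A *part* is a set $s$ of at least two arcs that is contained in some arborescence. The arborescence polytope with the monomial $s$ is

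$$
\mathcal A_s:=\mathrm{Conv}\{(\boldsymbol 1_T,\mathbb 1(s\subseteq T)):T\text{ is an }r\text{-arborescence}\}.
$$

We write its points as $(\boldsymbol x,y)$. Complete descriptions of the analogous polytopes are known for spanning trees with one quadratic term [Fischer and Fischer, 2013, Buchheim and Klein, 2014], for matroids with nested monomials [Fischer et al., 2018], and for bipartite matchings with one quadratic term [Walter, 2016].

Inference with unrestricted second-order parts is NP-hard [McDonald and Satta, 2007]. This does not explain the difficulty of $\mathcal A_s$, over which linear optimization takes only $|s|+1$ arborescence computations.

### 2.5 Universality

Itai [1978] shows that two-commodity flow encodes linear programming, and Ding et al. [2022] give a nearly linear-time reduction. Průša and Werner [2015] prove a related universality theorem for the local marginal polytope. Our network adapts the variable and clause gadgets of Even et al. [1976]. The new step is to realize both commodities inside one distribution over arborescences, using a single monomial.

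## 3 Method

We state the lift and then bound its size. All proofs are in Appendix A.

### 3.1 Formulation

It is useful to allow node capacities. For $\boldsymbol u\in\mathbb R^{\bar{\mathcal E}}$ and $\boldsymbol b=(b_2,\dots,b_n)$, consider

$$
\boldsymbol u\ge\boldsymbol0,\qquad \boldsymbol u(\bar{\mathcal E}[S])\le\boldsymbol b(S\setminus\{\min S\})\quad\forall\,\emptyset\ne S\subseteq[n].\tag{4}
$$

The rank constraints in Eq. (1) are the case $\boldsymbol b=\boldsymbol1$.

For $k\in[n-1]$, let $J_k:=\{k+1,\dots,n\}$ and $\bar{\mathcal E}_k:=\bar{\mathcal E}[\{k\}\cup J_k]$. Introduce a matrix $Z^k\in\mathbb R^{\bar{\mathcal E}\times J_k}$ subject to

$$
Z^k_{ej}=0\ \text{ unless }e\in\bar{\mathcal E}_k\text{ and }j\in e,\qquad \sum_{j\in J_k}Z^k_{ej}=u_e\quad\forall e\in\bar{\mathcal E}_k.\tag{5}
$$

These are Martin's variables: $Z^k$ splits the weight of each edge among its ends other than $k$. His formulation requires every entry to be nonnegative and bounds every column sum. We drop all of those inequalities. With $B^k:=\mathrm{Diag}((b_j)_{j\in J_k})$, we impose instead

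$$
M:=\begin{pmatrix}
\mathrm{Diag}(\boldsymbol u)&Z^1&\cdots&Z^{n-1}\\
(Z^1)^\top&B^1&&*\\
\vdots&&\ddots&\\
(Z^{n-1})^\top&*&&B^{n-1}
\end{pmatrix}\succeq0,\tag{6}
$$

where the starred off-diagonal blocks are free variables.

**Theorem 1.** *A pair $(\boldsymbol u,\boldsymbol b)$ satisfies Eq. (4) if and only if Eqs. (5) and (6) have a solution. The matrix $M$ has order $|\bar{\mathcal E}|+\binom n2$.*

A solution may have negative entries in $Z^k$, so it need not be feasible for Martin's system. The projection is nevertheless exact, because each inequality of Eq. (4) is the quadratic form of $M$ at a vector with entries in $\{0,\pm1\}$.

### 3.2 Optimality

**Theorem 2.** *For every multi-graph, $\mathrm{xc}_{\rm psd}(\mathcal A_{\rm arb})\le|\mathcal E|+|\bar{\mathcal E}|+\binom n2$. For complete graphs,*

$$
\binom n2\le\mathrm{xc}_{\rm psd}(\mathcal A_{\rm und})\le2\binom n2,\qquad n^2-n+1\le\mathrm{xc}_{\rm psd}(\mathcal A_{\rm arb})\le2n^2-n.
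$$

The semidefinite version of Goemans' question therefore has the opposite answer to the linear one. Up to a constant factor, the dimension is the only obstruction.

**Corollary 3.** *For complete graphs and $P\in\{\mathcal A_{\rm und},\mathcal A_{\rm arb}\}$, the ratio $\mathrm{xc}(P)/\mathrm{xc}_{\rm psd}(P)$ is $\Omega(n/\log^7n)$ and $\mathcal O(n)$.*

## 4 Arborescence Polytopes with One Monomial

Throughout this section $\mathcal G$ is complete. A *root part* is a part whose arcs all leave $r$.

### 4.1 Root Parts

**Theorem 4.** *Let $s=\{(r,j):j\in R\}$ be a root part. Then $\mathcal A_s$ is the set of $(\boldsymbol x,y)$ satisfying $\boldsymbol x\ge\boldsymbol0$, the degree equations, and*

$$
0\le y\le x_a\quad\forall a\in s,\qquad \boldsymbol x(s)-y\le|s|-1,\tag{7}
$$

$$
\boldsymbol x(\delta^-(S))\ge1+\max\{|S\cap R|-1,0\}\,y\quad\forall\,\emptyset\ne S\subseteq[n].\tag{8}
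$$

As in the undirected case, it is enough to linearize the monomial and add a multiple of it to the known inequalities.

### 4.2 All Other Parts

No such description exists for any other part. Consider a polytope given by an extended formulation

$$
P=\{\boldsymbol v\in\mathbb R^d:\exists\boldsymbol w\ \ (\boldsymbol v,\boldsymbol w)\in[0,1]^D,\ A(\boldsymbol v,\boldsymbol w)\ge\boldsymbol c\},\tag{9}
$$

with $A$ integral and $\boldsymbol c$ real. Its *length* $L$ is the number of rows and columns of $A$ plus the total number of binary digits in its nonzero entries. Every bounded rational extended formulation takes this form after translation and scaling.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $P$ have a formulation of length $L$, let $s$ be a part that is not a root part, and suppose $n\ge C_0(L+|s|)$. Then there is an injective affine map $\Lambda$ such that*

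$$
\boldsymbol v\in P\iff\Lambda(\boldsymbol v)\in\mathcal A_s\qquad\forall\boldsymbol v\in\mathbb R^d.
$$

*Moreover, $\Lambda(\boldsymbol v)=\Lambda(\boldsymbol0)+\kappa\sum_{i=1}^dv_i(\boldsymbol e_{a_i}-\boldsymbol e_{a_i'})$, where $\kappa>0$ and $a_1,a_1',\dots,a_d,a_d'$ are distinct arcs entering the same word.*

The theorem involves no projection: the variables $\boldsymbol w$ have disappeared. A linear description of $\mathcal A_s$ would thus yield, by substitution alone, a linear description of every polytope with a short extended formulation.

**Corollary 6.** *Consider parts $s$ of a fixed size that are not root parts.*

*(i) Let $\boldsymbol h\in\mathbb Z^d$ be nonzero, with $L$ binary digits in total. For all $n$ above a threshold of order $L+d$, some facet normal $\boldsymbol g$ of $\mathcal A_s$ has $(g_{a_i}-g_{a_i'})_{i\le d}$ equal to a positive multiple of $\boldsymbol h$. In particular, every integral linear description of $\mathcal A_s$ has a coefficient of magnitude $2^{\Omega(n)}$.*

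*(ii) Feasibility of a linear system of length $L$ over the unit cube reduces, in $\mathcal O(L)$ arithmetic operations, to testing whether a point with $\mathcal O(L)$ nonzero coordinates lies in $\mathcal A_s$, with $n=\mathcal O(L)$. It therefore reduces to one exact Euclidean projection.*

### 4.3 Lifts

Although the facets are arbitrary, small lifts remain available. For general parts we combine Theorem 1 with the disjunctive construction of Balas [1998].

**Proposition 7.** *Every part satisfies $n^2-n+1\le\mathrm{xc}_{\rm psd}(\mathcal A_s)\le(|s|+1)(2n^2-n)$. Every root part satisfies $\mathrm{xc}_{\rm psd}(\mathcal A_s)\le2n^2+2$.*

## 5 Extensions

### 5.1 Dependency Trees

The polytope $\mathcal A_{\rm dep}$ of trees with exactly one root arc is a face of $\mathcal A_{\rm arb}$. For the complete graph, the map $\boldsymbol x\mapsto\bar{\boldsymbol x}$ sends it onto $\mathcal A_{\rm und}$. Hence $\binom n2\le\mathrm{xc}_{\rm psd}(\mathcal A_{\rm dep})\le2n^2-n$, and Corollary 3 holds for $\mathcal A_{\rm dep}$.

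Theorem 5 also holds for dependency trees whenever $s$ contains no root arc. It suffices to pass to the face on which an additional word is the only child of $r$, and to treat that word as the root.

### 5.2 Symmetric Lifts

The ordering of the words only saves a constant. For $\boldsymbol b=\boldsymbol1$, take $J_k=[n]\setminus\{k\}$ and $\bar{\mathcal E}_k=\bar{\mathcal E}$ for all $k\in[n]$. The proof of Theorem 1 is unchanged. It gives a lift of $\mathcal A_{\rm und}$ of size $3\binom n2$ that is invariant under relabeling the nodes. Symmetric linear lifts have size $\Omega(n^3)$ [Pokutta, 2026], so the gap for symmetric lifts is $\Theta(n)$.

### 5.3 Smaller Blocks

One can interpolate between Martin's formulation and Eq. (6).

**Proposition 8.** *For every $t\in[n]$, $\mathcal A_{\rm und}$ has a lift with at most $\lceil n/t\rceil^3$ semidefinite blocks, each of order at most $3t^2$. Its total size is $\mathcal O(n^3/t)$.*

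## 6 Discussion and Conclusion

We showed that the tree polytopes of complete graphs have exact semidefinite lifts of size proportional to their dimension. We also classified the arborescence polytopes with one monomial: root parts have an explicit description, and all other parts are universal.

The lift is a result about representation. Its matrix has $\Theta(n^4)$ scalar entries, and we do not claim that it speeds up training. Corollary 6 does bear on the choice of algorithm. With one higher-order feature, the linear oracle used by Frank-Wolfe methods stays cheap, while exact projection already solves general linear programs.

The factor of two in Theorem 2 remains open. So does the sparse case, where the term $\binom n2$ can far exceed the dimension.

## A Technical Proofs

### A.1 The Semidefinite Lift

**Proof of Theorem 1.** The order of $M$ is $|\bar{\mathcal E}|+\sum_k(n-k)=|\bar{\mathcal E}|+\binom n2$. Put $\Delta:=\mathrm{Diag}(\boldsymbol u)$, and consider the principal submatrices

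$$
M_k:=\begin{pmatrix}\Delta&Z^k\\(Z^k)^\top&B^k\end{pmatrix}.
$$

Suppose that Eqs. (5) and (6) hold. Then $\boldsymbol u\ge\boldsymbol0$. The inequalities for singletons are trivial, so take $|S|\ge2$ and $k=\min S$. Let $\boldsymbol\alpha$ be the indicator vector of $\bar{\mathcal E}[S]$, and let $\boldsymbol\gamma\in\mathbb R^{J_k}$ be that of $S\setminus\{k\}$. For $e\in\bar{\mathcal E}[S]$, row $e$ of $Z^k$ is supported in $S\setminus\{k\}$ and sums to $u_e$. Evaluating $M_k$ at $(\boldsymbol\alpha,-\boldsymbol\gamma)$ gives

$$
0\le\boldsymbol u(\bar{\mathcal E}[S])-2\boldsymbol u(\bar{\mathcal E}[S])+\boldsymbol b(S\setminus\{k\}),
$$

which is Eq. (4).

Conversely, suppose that Eq. (4) holds. The sets $\{1,j\}$ give $\boldsymbol b\ge\boldsymbol0$. Fix $k$. For $F\subseteq\bar{\mathcal E}_k$, let $N(F)$ be the set of ends of edges of $F$ other than $k$. Eq. (4) for $S=\{k\}\cup N(F)$ gives $\boldsymbol u(F)\le\boldsymbol b(N(F))$.

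By the supply-demand theorem [Gale, 1957], these inequalities guarantee that the supplies $u_e$ can be shipped to their ends within the capacities $b_j$. Thus some $Z^k\ge0$ satisfies Eq. (5) and has column sums at most $b_j$. For all real vectors $\boldsymbol\alpha,\boldsymbol\gamma$,

$$
\sum_eu_e\alpha_e^2+2\sum_{e,j}Z^k_{ej}\alpha_e\gamma_j+\sum_jb_j\gamma_j^2\ \ge\ \sum_{e,j}Z^k_{ej}(\alpha_e+\gamma_j)^2\ \ge\ 0.
$$

Hence $M_k\succeq0$.

It remains to choose the free blocks. Let $\Delta^+$ be the pseudoinverse. Since $M_k\succeq0$, we have $\Delta\Delta^+Z^k=Z^k$, and the Schur complement $\Gamma^k:=B^k-(Z^k)^\top\Delta^+Z^k$ is positive semidefinite. Put $Y:=\Delta^+[Z^1\ \cdots\ Z^{n-1}]$ and

$$
M:=[I\ \ Y]^\top\Delta\,[I\ \ Y]+\mathrm{Diag}(0,\Gamma^1,\dots,\Gamma^{n-1}).
$$

This matrix is positive semidefinite. Its first block row is $(\Delta,Z^1,\dots,Z^{n-1})$, and its remaining diagonal blocks are the $B^k$. □

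**Proof of Theorem 2.** For $\mathcal A_{\rm und}$, apply Theorem 1 with $\boldsymbol b=\boldsymbol1$ and add the equation $\boldsymbol u(\bar{\mathcal E})=n-1$. The size is $2\binom n2$. For $\mathcal A_{\rm arb}$, take $\boldsymbol b=\boldsymbol1$, append the block $\mathrm{Diag}(\boldsymbol x)$, and impose $\boldsymbol u=\bar{\boldsymbol x}$ and the degree equations. On the complete graph the size is $n^2+2\binom n2=2n^2-n$.

The lower bounds follow from Eq. (3). For the dimension of $\mathcal A_{\rm arb}$, start from the star at $r$ and reattach one word to another word. This gives $n(n-1)$ linearly independent differences. □

**Proof of Corollary 3.** The polytope $\mathcal A_{\rm und}$ is a linear image of the face of $\mathcal A_{\rm arb}$ with one root arc. Taking faces and linear images does not increase $\mathrm{xc}$, so Eq. (2) applies to both polytopes. Martin's formulation bounds both by $\mathcal O(n^3)$. Now apply Theorem 2. □

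**Proof of Proposition 8.** Partition $[n]$ into $\lceil n/t\rceil$ groups of size at most $t$. Partition the edges into classes $F$ according to the unordered pair of groups containing their ends. Let $V_F$ be the union of those two groups.

For each class $F$ and each group $K$, form the analogue of Eq. (6) on the indices $e\in F$ and $(k,j)$, where $k\in K$, $k<n$ and $j\in J_k\cap V_F$. Use new variables $b_j^{k,F}$ on the diagonal of $B^k$. This matrix has order at most $t^2+2t^2$. Impose Eq. (5), the equation $\boldsymbol u(\bar{\mathcal E})=n-1$, and $\sum_{F:j\in V_F}b_j^{k,F}=1$ for all $k<j$.

For $k=\min S$, restrict the test vector from the proof of Theorem 1 to each class and sum the resulting inequalities. This gives $\boldsymbol u(\bar{\mathcal E}[S])\le|S|-1$.

Conversely, take the nonnegative $Z^k$ from that proof. Choose $b_j^{k,F}\ge\sum_{e\in F}Z^k_{ej}$ with sum one over $F$, and complete each matrix as before. □

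### A.2 Root Parts

A *branching with root set* $U$ is an acyclic arc set with no arc entering a node of $U$ and exactly one arc entering each other node. We use the following theorem of Edmonds [1973]. Given nonempty node sets $U_1,\dots,U_N$, a directed multi-graph contains arc-disjoint branchings with these root sets if and only if

$$
|\delta^-(S)|\ge|\{i:U_i\cap S=\emptyset\}|\quad\text{for every nonempty node set }S.\tag{10}
$$

The exchange of roots below is in the spirit of Schrijver [2000].

**Proof of Theorem 4.** The constraints hold for every arborescence, and they define a rational polytope. Let $(\boldsymbol x,y)$ be a rational point of it, with common denominator $N$.

Take $Nx_a$ copies of each arc $a\notin s$ and $N(x_a-y)$ copies of each $a\in s$. Prescribe the root set $R\cup\{r\}$ exactly $Ny$ times and the root set $\{r\}$ exactly $N(1-y)$ times. Eq. (10) is trivial if $r\in S$. Otherwise, by Eq. (8), at least $N$ arcs enter $S$ when $S\cap R=\emptyset$, and at least $N(1-y)$ enter when $S\cap R\ne\emptyset$. So the branchings exist, and counting in-degrees shows that they use every arc.

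Add $s$ to the first $Ny$ branchings. We obtain $N$ arborescences whose incidence vectors sum to $N\boldsymbol x$, at least $Ny$ of which contain $s$. Among all families with these two properties, choose one that minimizes the number $h$ of members containing $s$. It suffices to show that $h=Ny$.

Suppose $h>Ny$. By Eq. (7), $N\boldsymbol x(s)<N(|s|-1)+h$, so some member $T'$ has at most $|s|-2$ arcs of $s$. Let $U\subset R$ be the set of words those arcs enter. Pick $j\in R\setminus U$ and a member $T\supseteq s$.

The disjoint union of $T\setminus s$ and $T'\setminus s$ satisfies Eq. (10) for the root sets $R\cup\{r\}$ and $U\cup\{r\}$. Replace these sets by

$$
(R\setminus\{j\})\cup\{r\}\qquad\text{and}\qquad U\cup\{j,r\}.
$$

If $j\notin S$, the right side of Eq. (10) is unchanged. If $j\in S$, then $S$ meets the second new set, and it can miss the first only if it missed $U\cup\{r\}$. Hence Eq. (10) still holds.

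The resulting two branchings again use every arc. Join $r$ to their other roots. This gives two arborescences with the same incidence sum as $T$ and $T'$. They contain $|s|-1$ and $|U|+1\le|s|-1$ arcs of $s$, which contradicts the minimality of $h$. □

### A.3 Universality

We first turn the part into a switch with two positions.

**Lemma 9.** *Let $s$ be a part that is not a root part. Let $U$ be the set of words incident to its arcs, and let $t_1,t_2$ be two other words. There are an acyclic graph $\mathcal K\supseteq s$ on $U\cup\{r,t_1,t_2\}$ and distinct $p,q\in U$ with the following properties.*

*(a) No arc enters $r$, $t_1$ or $t_2$. Each of $p,q$ has two entering arcs, marked 1 and 2. Every other node of $U$ has one entering arc, which is unmarked.*

*(b) The part $s$ contains one arc entering $p$, and the arc marked 2 entering $q$.*

*(c) Let $\mathcal K_\tau$ consist of the unmarked arcs and those marked $\tau$. In $\mathcal K_1$, the node $p$ is reachable from $r$, and $q$ is a child of $t_1$. In $\mathcal K_2$, both $p$ and $q$ are reachable from $t_2$.*

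*Proof.* Suppose first that $s$ contains consecutive arcs $(i,p),(p,q)$. Mark them 1 and 2, respectively. Add $(t_2,p)$ marked 2 and $(t_1,q)$ marked 1.

Otherwise no tail of an arc of $s$ is entered by $s$. Choose $(i',q)\in s$ with $i'\ne r$ and mark it 2. Add $(t_1,q)$ marked 1 and $(t_2,i')$ unmarked. Choose another arc $(i,p)\in s$. If $i\ne i'$, mark it 1 and add $(t_2,p)$ marked 2. If $i=i'$, mark it 2 and add $(r,p)$ marked 1.

In every case, finish by adding an unmarked arc from $r$ to each node of $U$ that has no entering arc yet. All added arcs leave $r,t_1,t_2$, and $s$ is acyclic, so $\mathcal K$ is acyclic. Properties (a) and (b) hold by construction, and (c) follows by tracing entering arcs backward. □

A *covering system* has variables $\boldsymbol\xi\in[0,1]^m$ and clauses

$$
\sum_{o\in C}\ell_o(\boldsymbol\xi)\ge\beta_C,\qquad\beta_C\ge0.\tag{11}
$$

Each *occurrence* $o$ belongs to one clause, and $\ell_o$ is a literal $\xi_i$ or $1-\xi_i$. A literal may occur repeatedly in a clause. By adding clauses with threshold zero, we assume that every literal occurs. Let $O$ be the set of occurrences and set

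$$
\eta:=\Big(2+|O|+\sum_C\beta_C\Big)^{-1}.
$$

**Construction.** Let $W$ be a set of words disjoint from $U$, consisting of $t_1$, junctions $j_1,\dots,j_m$ with $j_m=t_2$, two nodes $o^-,o^+$ for each occurrence, and one node for each clause. Put $j_0:=r$. Define $\boldsymbol x$ as follows, with all unlisted arcs having weight zero.

1. In $\mathcal K$, unmarked arcs have weight 1. Arcs marked 1 and 2 have weights $1-\eta$ and $\eta$.
2. Each literal of $\xi_i$, with occurrences $o_1,\dots,o_h$, has a *track* $j_{i-1}\to o_1^-\to o_1^+\to\cdots\to o_h^-\to o_h^+\to j_i$. Its arcs have weight $\eta$.
3. For $o\in C$, the arcs $(p,o^-)$ and $(o^+,C)$ have weight $\eta$.
4. The arc $(C,t_1)$ has weight $\eta\beta_C$, and $(p,t_1)$ has weight $1-\eta-\eta\sum_C\beta_C$.
5. For $w\in W$, the arc $(q,w)$ has the weight needed to make $\boldsymbol x(\delta^-(w))=1$.
6. Each remaining word has an arc of weight 1 from $r$.

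The choice of $\eta$ makes all weights nonnegative. Set $y=\eta$ if the arc of $s$ entering $p$ is marked 2, and $y=0$ otherwise.

**Lemma 10.** *The point $(\boldsymbol x,y)$ lies in $\mathcal A_s$ if and only if Eq. (11) has a solution in $[0,1]^m$.*

*Proof.* Consider a random arborescence $T$ with marginals $\boldsymbol x$. It contains every unmarked arc of $\mathcal K$. At each of $p$ and $q$, it uses the mark 2 with probability $\eta$. By Lemma 9(b), the condition $\Pr(s\subseteq T)=y$ therefore holds exactly when the two marks agree almost surely. We call their common value the *type* of $T$.

*From trees to a solution.* Suppose $(\boldsymbol x,y)\in\mathcal A_s$, and take a random tree with these marginals. In a tree of type 2, both $p$ and $q$ descend from $t_2$, so the path from $r$ to $t_2$ avoids them. Tracing this path backward shows that it follows exactly one of the two tracks of each variable. Define $\boldsymbol\xi\in[0,1]^m$ by

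$$
\Pr(\text{type 2, and this path follows the track of }\ell)=\eta\,(1-\ell(\boldsymbol\xi)).
$$

This is consistent because the two probabilities for each variable sum to $\eta$. The arc $(o^-,o^+)$ has weight $\eta$, so

$$
\Pr(\text{type 1, and }(o^-,o^+)\in T)\le\eta\,\ell_o(\boldsymbol\xi).\tag{12}
$$

In a tree of type 1, the node $q$ is a child of $t_1$, so the path to $t_1$ avoids $q$. The arcs entering $t_1$ from nodes other than $q$ have total weight $1-\eta$, which is the probability of type 1. Hence the event that $T$ has type 1 and uses $(C,t_1)$ has probability exactly $\eta\beta_C$. On this event the path ends with $o^-\to o^+\to C\to t_1$ for some $o\in C$. Summing Eq. (12) over $o\in C$ gives Eq. (11).

*From a solution to trees.* Let $\boldsymbol\xi$ satisfy Eq. (11). Choose $0\le\varphi_o\le\ell_o(\boldsymbol\xi)$ with $\sum_{o\in C}\varphi_o=\beta_C$ for each clause. Draw a type $\tau$ and a path as follows.

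- With probability $\eta\varphi_o$, take type 1 and the path $p\to o^-\to o^+\to C\to t_1$, where $o\in C$.
- With probability $1-\eta-\eta\sum_C\beta_C$, take type 1 and the path $p\to t_1$.
- With probability $\eta$, take type 2 and a path from $r$ to $t_2$. For each variable, choose the track of the literal $\ell$ with conditional probability $1-\ell(\boldsymbol\xi)$.

Let $f_a$ be the probability that the path uses $a$. Then $f_a\le x_a$. The only arcs used by both types are the arcs $(o^-,o^+)$, and for these $f_a=\eta\varphi_o+\eta(1-\ell_o(\boldsymbol\xi))\le\eta$.

Add $\mathcal K_\tau$ and the arcs of item 6 to the path. A node $w\in W$ is off the path with probability $\sum_{a\in\delta^-(w)}(x_a-f_a)$. When it is, give it an entering arc $a$ drawn with probability proportional to $x_a-f_a$. Every word now has one entering arc, and the marginals are exactly $\boldsymbol x$.

By Lemma 9(c), the path and both of $p,q$ are reachable from $r$. The arcs of positive weight inside $W$ form an acyclic graph, and all other such arcs entering $W$ come from $r$, $p$ or $q$. Induction along a topological order shows that all of $W$ is reachable. So is all of $U$, because $\mathcal K_\tau$ is acyclic and its sources are $r,t_1,t_2$.

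The result is thus always an arborescence, and its marks agree. Hence $(\boldsymbol x,y)\in\mathcal A_s$. □

**Proof of Theorem 5.** Write $\boldsymbol z=(\boldsymbol v,\boldsymbol w)$. Let $H_i\ge1$ be the largest number of binary digits of an entry in column $i$ of $A$, and put $\theta:=2^{-\max_iH_i}$. For $0\le h<H_i$, introduce $\xi_{i,h}\in[0,1]$, standing for $\theta2^hz_i$. Impose

$$
\xi_{i,0}\le\theta,\qquad\xi_{i,h+1}=\xi_{i,h}+\xi_{i,h}\quad(0\le h<H_i-1).
$$

Multiply each row of $A\boldsymbol z\ge\boldsymbol c$ by $\theta$ and expand its coefficients in binary. It becomes a lower bound on a sum of terms $\pm\xi_{i,h}$.

Split equations into two inequalities, and replace each $-\xi$ by $(1-\xi)-1$. Raise negative thresholds to zero, which does not change the solution set. For each $i\le d$, finally add the two clauses

$$
C_i:\ \xi_{i,0}\ge\theta v_i,\qquad C_i':\ 1-\xi_{i,0}\ge1-\theta v_i.
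$$

This system has $\mathcal O(L)$ variables, clauses and occurrences. It is feasible exactly when $\boldsymbol v\in P$. The construction above uses $\mathcal O(L+|s|)$ words for it. Let $\Lambda(\boldsymbol v)$ be the resulting point.

The thresholds of $C_i$ and $C_i'$ sum to one, so $\eta$ does not depend on $\boldsymbol v$. Only the arcs $a_i=(C_i,t_1)$ and $a_i'=(C_i',t_1)$ have weights that depend on $\boldsymbol v$. Thus $\Lambda$ has the stated form, with $\kappa=\eta\theta$.

If these $2d$ thresholds are nonnegative, Lemma 10 gives the equivalence. Otherwise $\boldsymbol v\notin[0,1]^d$ and $\Lambda(\boldsymbol v)$ has a negative coordinate, so both sides are false. □

**Proof of Corollary 6.** (i) Apply Theorem 5 to

$$
P=\{\boldsymbol v\in[0,1]^d:\boldsymbol h^\top\boldsymbol v\le\tfrac12\boldsymbol h^\top\boldsymbol1\}.
$$

This polytope is full-dimensional, and its last inequality defines a facet. Every equation valid for $\mathcal A_s$ therefore pulls back under $\Lambda$ to an identity. The inequalities of any description of $\mathcal A_s$ pull back to a description of $P$, which must contain a positive multiple of that last inequality. A normal $\boldsymbol g$ pulls back to $\kappa(g_{a_i}-g_{a_i'})_i$, which proves the first claim.

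For $\boldsymbol h=(1,2^H)$ and integral $\boldsymbol g$, the two differences are $\lambda$ and $\lambda2^H$ for a positive integer $\lambda$. Some coefficient then has magnitude at least $2^{H-1}$, and we may take $H=\Omega(n)$.

(ii) Use the construction with $d=0$. It produces one point, which lies in $\mathcal A_s$ exactly when the system is feasible. A point lies in $\mathcal A_s$ exactly when it equals its Euclidean projection. □

### A.4 Lifts with One Monomial

**Proof of Proposition 7.** The lower bound holds because $\mathcal A_s$ projects onto $\mathcal A_{\rm arb}$.

Every arborescence either contains $s$ or omits some $a\in s$. For each $\iota\in\{0\}\cup s$, introduce $\boldsymbol x^\iota\ge\boldsymbol0$ with all in-degrees equal to a scalar $\lambda_\iota$. Apply Theorem 1 to $(\bar{\boldsymbol x}^\iota,\lambda_\iota\boldsymbol1)$. By Eq. (1), these constraints say that $\lambda_\iota\ge0$ and $\boldsymbol x^\iota\in\lambda_\iota\mathcal A_{\rm arb}$. Impose

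$$
x^0_a=\lambda_0,\quad x^a_a=0\quad\forall a\in s,\qquad\sum_\iota\lambda_\iota=1.
$$

The image of this set under $(\boldsymbol x,y)=(\sum_\iota\boldsymbol x^\iota,\lambda_0)$ is $\mathcal A_s$, and the size is $(|s|+1)(2n^2-n)$.

For a root part, number the words of $R$ first. Set $b_j=1-y$ on $R$ and $b_j=1$ elsewhere. Then

$$
\boldsymbol b(S\setminus\{\min S\})=|S|-1-\max\{|S\cap R|-1,0\}\,y.
$$

Under the degree equations and $\boldsymbol x\ge\boldsymbol0$, Eq. (8) is therefore Eq. (4) with $\boldsymbol u=\bar{\boldsymbol x}$. Theorems 1 and 4 give a lift of size $2\binom n2+n^2+|s|+2\le2n^2+2$. □
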